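\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\sU}{\mathsf U}

\begin{document}

\title{Intrinsic Topological Treatment Effects:\\
The Fr\'echet Function Determines the Law of a Persistence Diagram
and Admits Root-$n$ Confidence Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topological treatment effects are usually defined through a summary curve, such as a silhouette. They can vanish although treatment changes the persistence diagram, and their confidence bands cannot be inverted in diagram space. We show that one estimand, defined by the $2$-Wasserstein metric alone, avoids both problems. First, the Fr\'echet function $E\mapsto\EE W_2^2(D,E)$ determines the entire law of a bounded random diagram $D$, even one with infinitely many bars. In a Hilbert space the same function determines only the mean and total variance. The Euclidean matching cost matters: the statement fails for every $W_p$ with $\ell^\infty$ cost. Second, when total $q$-persistence is bounded for some $q<2$, the weighted empirical Fr\'echet function obeys a central limit theorem uniformly over all reference diagrams, with no bound on the number of bars. This holds although the entropy integral of the diagram space diverges. Together the two theorems give cross-fitted multiplier bands of root-$n$ width and asymptotically exact simultaneous coverage. The bands detect every change in the law of the potential diagram. They also invert to shrinking confidence sets for the two laws and for their Fr\'echet means, which need not be unique.
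\end{abstract}

\section{Introduction}
\label{sec:intro}

A treatment can change the shape of an outcome. Lesions may merge, and a network may gain or lose loops. The persistence diagram records such features together with the scales at which they appear and disappear. Diagrams cannot be subtracted or averaged in the usual way, so causal analyses first convert them to curves. \citet{kim-lee} define the topological average treatment effect (TATE) as a difference of mean silhouettes. \citet{sd-uq} give simultaneous bands for this effect and for its conditional and individual versions.

The conversion loses information. \citet{sd-uq} stress that a zero silhouette effect is compatible with different diagrams, and that a silhouette band does not yield a Wasserstein confidence set. They pose the problem of defining causal contrasts directly in diagram space, for instance through barycenters. Their earlier framework defines an effect between Fr\'echet means, assuming uniqueness, and does not develop inference for it \citep[Section~4.4]{sd-tcda}.

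We study the function that a Fr\'echet mean minimizes. For potential diagrams $D^0,D^1$ and a reference diagram $E$, put
\[
 \Psi(E)=\EE\{W_2^2(D^1,E)-W_2^2(D^0,E)\}.
\]
A negative value says that treatment moves outcomes toward $E$, which might describe healthy tissue. For one $E$ this is an ordinary average treatment effect. The questions are how much the whole function $\Psi$ retains, and whether it can be estimated at all references at once.

The main contribution is that $\Psi$ loses nothing about the difference between the two marginal laws. Theorem~\ref{thm:unique} shows that the Fr\'echet function determines the law of a random diagram, including the dependence among its bars. Thus $\Psi\equiv0$ exactly when $D^0$ and $D^1$ have the same law. The second contribution, Theorem~\ref{thm:entropy}, shows that squared distances to all references nevertheless form a Donsker class, after weighting by the size of the reference. Theorem~\ref{thm:band} and Corollary~\ref{cor:invert} turn these facts into simultaneous bands and confidence sets in diagram space.

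Several lines of earlier work are close. Mean distances determine a law in spaces of strong negative type \citep{lyons}, and the same condition supports inference with distance profiles \citep{dcm}. Diagram space is not of negative type \citep{turner-spreemann}. Universal kernels give injective mean embeddings on suitably bounded sets of diagrams \citep{kwitt}, but these measure differences in an auxiliary Hilbert space and do not estimate Wasserstein distances or barycenters. \citet{bagchi} relate landmark embeddings to transport distances under a cardinality bound, and note that distinct laws can share a mean embedding. \citet{song-zhang} give doubly robust bands for distance profiles in general metric spaces, on grids fixed by an auxiliary design. We know of no earlier uniqueness theorem for the Fr\'echet function of a random diagram.

Fr\'echet means of diagrams were introduced and studied by \citet{mileyko} and \citet{turner}. \citet{cao-monod} obtain a rate for finitely supported laws with a flat grouping. General results for metric spaces assume bounds on metric entropy \citep{dubey-muller,ahidar}, or assume a Donsker property outright \citep{miyazaki}. The entropy integral diverges here, and the Donsker property is what we prove. The causal and bootstrap steps that follow it are standard \citep{dml,kim-lee,sd-uq}.

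The results have limits. The central limit theorem requires $q<2$, and we do not settle it at $q=2$. The confidence sets for laws shrink, but we give no rate. The critical value is a supremum over all references, and we offer no efficient algorithm for it and no numerical study.

Section~\ref{sec:setup} defines the estimand. Section~\ref{sec:frechet} states the two structural theorems, Section~\ref{sec:confidence} gives the bands, and Section~\ref{sec:conclusion} concludes. The appendices contain notation, proofs, and a summary of what each result guarantees.

\section{Problem setup and estimands}
\label{sec:setup}

\subsection{Observed data and causal assumptions}

The units $(X_i,A_i,D_i^0,D_i^1)$, $i\le n$, are i.i.d., with covariates $X_i$ in a standard Borel space and binary treatment $A_i$. We observe $O_i=(X_i,A_i,D_i)$ with $D_i=D_i^{A_i}$, and assume $(D^0,D^1)\perp A\mid X$. Write $e_a(X)=\Pr(A=a\mid X)$, and let $P_a$ be the law of $D^a$.

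\subsection{The topological representation}

We write a bar with birth $b$ and death $e$ as the point
\[
 x=(m,h)=\bigl((b+e)/\sqrt2,\ (e-b)/\sqrt2\bigr),
\]
and call $m=m(x)$ its position and $h=h(x)>0$ its height. This rotation makes $h$ the Euclidean distance to the diagonal. For a multiset $D$ of bars, put $\|D\|_q=(\sum_{x\in D}h(x)^q)^{1/q}$ and $\|D\|=\|D\|_2$. Let $\mathcal D$ be the set of countable multisets that are bounded in the plane and have $\|D\|<\infty$. The bound may depend on $D$.

Let $W$ be the $2$-Wasserstein distance with Euclidean matching cost, as in \citet{turner}. Thus $W^2(D,E)$ is the infimum, over partial matchings, of the sum of $|x-y|^2$ over matched pairs and $h^2$ over unmatched bars. The set $\mathcal D$ is a Borel subset of a Polish space \citep{mileyko}. Expanding the squares gives
\begin{equation}\label{eq:polar}
 W^2(D,E)=\|D\|^2+\|E\|^2-2G(D,E),
\end{equation}
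where
\begin{equation}\label{eq:gain}
 G(D,E)=\sup_{\sigma}\sum_{(x,y)\in\sigma}k(x,y),\qquad
 k(x,y)=h(x)h(y)-\tfrac12\{m(x)-m(y)\}^2,
\end{equation}
and $\sigma$ ranges over finite partial matchings between $D$ and $E$. We call $k$ the gain. Clearly
\begin{equation}\label{eq:basic}
 0\le G(D,E\sqcup E')-G(D,E')\le G(D,E)\le\|D\|\,\|E\|.
\end{equation}
We use two symmetries. Dilating both diagrams by $\lambda$ multiplies every gain by $\lambda^2$. Multiplying the heights in $D$ by $\lambda$ and those in $E$ by $1/\lambda$ leaves every gain unchanged. We call the second operation \emph{rebalancing}.

Fix $q\in[3/2,2)$ and $\delta>0$. A bound on $\|D\|_q$ for a smaller $q$ implies the same bound for $q=3/2$. Define
\[
 \mathcal E=\{E\in\mathcal D:\|E\|_q<\infty\},\qquad w(E)=(1+\|E\|_q)^{1+\delta}.
\]
For a nondegenerate compact interval $T$ and $0<R<\infty$, the outcome model is
\[
 \mathcal K=\{D:\|D\|_q\le R,\ m(x)\in T\text{ for all }x\in D\}.
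\]
It is closed. Its members have at most $(R/\varepsilon)^q$ bars above height $\varepsilon$, and the remaining bars have squared norm at most $\varepsilon^{2-q}R^q$. Hence $\mathcal K$ is compact. It places no bound on the number of bars. By the bar counts of \citet{buhovsky}, any $q>3/2$ accommodates sublevel diagrams of images with bounded $C^2$ norm in dimension at most three.

\subsection{The target}

For a law $P$ on $\mathcal D$ with $\int\|D\|^2\,dP<\infty$, the Fr\'echet function is $F_P(E)=\int W^2(D,E)\,dP(D)$.

\begin{definition}[Intrinsic topological treatment effect]
With $F_a=F_{P_a}$, the intrinsic effect is the function $\Psi=F_1-F_0$ on $\mathcal E$.
\end{definition}

Its definition involves no silhouette exponent, kernel, or evaluation grid.

\section{The Fr\'echet function of a random diagram}
\label{sec:frechet}

\subsection{Uniqueness}

\begin{theorem}[The Fr\'echet function determines the law]\label{thm:unique}
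Let $P,Q$ be laws on $\mathcal D$ with finite second moments. If $F_P(E)=F_Q(E)$ for every finite diagram $E$, then $P=Q$.
\end{theorem}

Appendix~\ref{app:unique} contains the proof. Expected maxima are known to determine laws on $\mathbb R^d$ \citep{koshevoy-mosler,falk-stupfler}. Here the bars are unlabeled and possibly infinite in number, and the intercept of a gain is tied to its slope. The device that overcomes this is a single distant bar in the reference, which deletes the top bar of $D$ exactly when that bar passes a threshold.

Order bars lexicographically: $x\succ x'$ if $h(x)>h(x')$, or if the heights agree and $m(x)>m(x')$. List $D$ as $x_1(D)\succeq x_2(D)\succeq\cdots$, with multiplicity. Let $SD$ be $D$ with one copy of $x_1(D)$ removed, and $S\varnothing=\varnothing$. For $z=(p,c)$ with $c>0$, put
\[
 S_zD=\begin{cases}SD,&D\ne\varnothing\text{ and }x_1(D)\succ z,\\ D,&\text{otherwise.}\end{cases}
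\]

\begin{lemma}[Conditional deletion]\label{lem:peel}
Let $y_L=(L,(L^2/2-pL)/c)$. For $D\in\mathcal D$, finite $E$, and all sufficiently large $L$,
\[
 G(D,E\sqcup\{y_L\})-G(D,\{y_L\})=G(S_zD,E).
\]
\end{lemma}

\begin{proof}
The value $G(D,E\sqcup\{y_L\})$ is the larger of $G(D,E)$ and $\sup_{x\in D}\{k(x,y_L)+G(D-x,E)\}$, where $D-x$ omits one copy of $x$. For $x=(m,h)$,
\[
 k(x,y_L)=\frac{L^2}2\Bigl(\frac hc-1\Bigr)+L\Bigl(m-\frac{ph}c\Bigr)-\frac{m^2}2 .
\]
Positions in $D$ are bounded, and heights accumulate only at zero. If $D$ is empty or $x_1\preceq z$, all these gains are nonpositive for large $L$, and the claim follows. If $x_1\succ z$, then $k(x_1,y_L)\to\infty$, and so does its excess over $\sup_{x\prec x_1}k(x,y_L)$. The terms $G(D-x,E)$ are bounded. For large $L$ the maximum is therefore $k(x_1,y_L)+G(SD,E)$, while $G(D,\{y_L\})=k(x_1,y_L)$.
\end{proof}

\begin{corollary}[Density and continuity]\label{cor:dense}
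The linear span of the functions $W^2(\cdot,E)$, with $E$ finite, is dense in $C(\mathcal K)$. Laws on $\mathcal K$ converge weakly to $P$ if and only if their Fr\'echet functions converge pointwise to $F_P$.
\end{corollary}

In particular, the average effect on any continuous real summary is a limit of linear combinations of values of $\Psi$. The choice of matching cost is often treated as a convention, since the resulting metrics are equivalent. For uniqueness it is decisive.

\begin{proposition}[Failure for the $\ell^\infty$ cost]\label{prop:fail}
There are two distinct laws that give the same mean to $W_{p,\infty}^p(\cdot,E)$ for all finite $E$ and all $1\le p<\infty$. Here $W_{p,\infty}$ is the $p$-Wasserstein distance with $\ell^\infty$ cost in birth--death coordinates.
\end{proposition}

This includes the metric $W_1$ used by \citet{sd-uq}.

\subsection{A uniform central limit theorem}

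Write $N(\varepsilon,\cdot,\cdot)$ for covering numbers.

\begin{theorem}[Uniform entropy and the Donsker property]\label{thm:entropy}
Let $\gamma=2-(2-q)/8$. There is a constant $C_{q,\delta}$ such that, for every law $Q$ on $\mathcal E$ and every $\varepsilon>0$,
\begin{equation}\label{eq:entropy}
 \log N\Bigl(\varepsilon,\Bigl\{\frac{G(\cdot,E)}{w(\cdot)w(E)}:E\in\mathcal E\Bigr\},L^2(Q)\Bigr)
 \le C_{q,\delta}\,\varepsilon^{-\gamma}.
\end{equation}
Consequently, $\{G(\cdot,E)/w(E):E\in\mathcal E\}$ is $P$-Donsker whenever $\int\|D\|_q^{2+2\delta}\,dP<\infty$.
\end{theorem}

The proof occupies Appendices~\ref{app:toll}--\ref{app:entropy}. It cannot proceed by covering the references in the metric $W$. Take about $1/h$ sites of height $h$, spaced $2h$ apart, and place at each site either no bars or about $h^{1-q}$ bars. Two such diagrams that differ at a fixed fraction of sites have $W^2\asymp h^{2-q}$. Hence $\log N(\varepsilon,\mathcal K,W)\gtrsim\varepsilon^{-2/(2-q)}$, and this exponent is at least four. Instead, we split $G$ into layers on which each bar has bounded influence, localize each layer to windows, and compress the reference within a window using convexity of the matching prices.

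\section{Confidence bands for intrinsic topological effects}
\label{sec:confidence}

\subsection{A multiplier band over all reference diagrams}

Let $\Pi_a(\cdot\mid X)$ be the conditional law of $D^a$, and put $\mu_a(E,X)=\int W^2(D,E)\,\Pi_a(dD\mid X)$. The augmented inverse-probability-weighted score is
\[
 \rho_a(E,O)=\mu_a(E,X)+\frac{\mathbf 1\{A=a\}}{e_a(X)}\{W^2(D,E)-\mu_a(E,X)\}.
\]
Let $\widehat\rho_{a,i}(E)$ be the score of unit $i$ with $e_a$ and $\Pi_a$ fitted outside its fold. The following conditions parallel the sufficient regime of \citet{sd-uq}.

\begin{enumerate}[label=(S\arabic*)]
\item Almost surely $D^0,D^1\in\mathcal K$ and $e_0,e_1\ge\epsilon>0$. At least one of $P_0,P_1$ is not a point mass.
\item There is a fixed number of folds, chosen independently of the data, with positive limiting proportions. The fitted propensities lie in $[\epsilon,1]$, and each $\widehat\Pi_a$ is a probability kernel on $\mathcal K$.
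\item For each fold and arm, the errors
\[
 r_e=\|\widehat e_a-e_a\|_{P_X,2},\qquad
 r_\mu=\sup_{E\in\mathcal E}\|\widehat\mu_a(E,\cdot)-\mu_a(E,\cdot)\|_{P_X,2}/w(E)
\]
are $o_p(1)$, and $r_er_\mu=o_p(n^{-1/2})$.
\end{enumerate}

Any learner that puts probability weights on the training diagrams gives such a kernel. No further smoothness in $E$ is required.

Let the index $a=2$ denote the contrast, so that $F_2=\Psi$ and $\widehat\rho_{2,i}=\widehat\rho_{1,i}-\widehat\rho_{0,i}$. Put $\widehat F_a=n^{-1}\sum_i\widehat\rho_{a,i}$. With independent standard Gaussian multipliers $g_i$ and $0<\alpha<1$, let $\widehat c$ be the conditional $(1-\alpha)$ quantile of
\[
 \max_{a\in\{0,1,2\}}\ \sup_{E\in\mathcal E}\ \frac1{w(E)\sqrt n}
 \Bigl|\sum_{i=1}^n g_i\{\widehat\rho_{a,i}(E)-\widehat F_a(E)\}\Bigr|.
\]

\begin{theorem}[Simultaneous band]\label{thm:band}
Under \textup{(S1)--(S3)}, $\widehat c=O_p(1)$ and
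\begin{equation}\label{eq:band}
 \Pr\Bigl\{|\widehat F_a(E)-F_a(E)|\le\frac{\widehat c\,w(E)}{\sqrt n}
 \ \text{ for all }E\in\mathcal E,\ a\in\{0,1,2\}\Bigr\}\longrightarrow1-\alpha.
\end{equation}
If the true propensity is used together with arbitrary fixed kernels on $\mathcal K$, then \textup{(S1)} alone suffices.
\end{theorem}

Appendix~\ref{app:band} proves this theorem and the next corollary. Since the band covers all references, the analyst may choose them after seeing the data.

\subsection{Inversion in diagram space}

For $a=0,1$, let $\mathcal M_a$ be the set of minimizers of $F_a$ over $\mathcal K$, the Fr\'echet means in the model. Define
\begin{align*}
 \widehat{\mathcal P}_a&=\{\text{laws }P\text{ on }\mathcal K:\ |F_P-\widehat F_a|\le\widehat c\,w/\sqrt n\ \text{ on }\mathcal E\},\\
 \widehat{\mathcal M}_a&=\{E\in\mathcal K:\ \widehat F_a(E)\le\min\nolimits_{\mathcal K}\widehat F_a+2\widehat c\,(1+R)^{1+\delta}/\sqrt n\}.
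\end{align*}
Let $\mathcal W$ be the $2$-Wasserstein distance between laws on $(\mathcal K,W)$.

\begin{corollary}[Testing and confidence sets]\label{cor:invert}
Under the conditions of Theorem~\ref{thm:band}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The test that rejects $P_0=P_1$ when the band for $\Psi$ excludes zero at some $E$ has asymptotic level at most $\alpha$. Its power tends to one whenever $P_0\ne P_1$.
\item On the event in \eqref{eq:band}, $P_a\in\widehat{\mathcal P}_a$ and $\mathcal M_a\subseteq\widehat{\mathcal M}_a$ for both arms.
\item Both $\sup_{P\in\widehat{\mathcal P}_a}\mathcal W(P,P_a)$ and $\sup_{E\in\widehat{\mathcal M}_a}W(E,\mathcal M_a)$ tend to zero in probability, with the convention $\sup\varnothing=0$.
\end{enumerate}
\end{corollary}

Thus $\{W(E_0,E_1):E_a\in\widehat{\mathcal M}_a\}$ is a confidence set for the Fr\'echet-mean effect of \citet{sd-tcda}, and it covers every value of that effect when the means are not unique. Likewise, the two sets $\widehat{\mathcal P}_a$ give a shrinking confidence set for $\mathcal W(P_0,P_1)$. This is the smallest root mean square individual change in the diagram that the two marginal laws allow.

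\section{Conclusion}
\label{sec:conclusion}

On diagram space, the Fr\'echet function behaves like a characteristic function. It determines the law, it characterizes weak convergence on $\mathcal K$, and its empirical version satisfies a functional central limit theorem. Its treatment contrast therefore detects every change in the law of the diagram and can be estimated at the parametric rate.

Three questions remain. The first is whether the Donsker property holds at $q=2$. The second is whether uniqueness survives when references are confined to a bounded region, since Lemma~\ref{lem:peel} uses bars far outside the range of the data. The third is how to compute the supremum defining $\widehat c$ with a guarantee.

\appendix

\section{Notation and assumptions}

\begin{center}
\begin{tabular}{p{0.18\textwidth}p{0.72\textwidth}}
\toprule
Symbol & Meaning\\
\midrule
$\mathcal D,\mathcal E,\mathcal K$ & Bounded diagrams, references, and the compact outcome model.\\
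$k,G$ & Gain of a pair of bars and optimal total gain, from \eqref{eq:gain}.\\
$G_t,H$ & Optimal gain with a toll $t$ on each matched pair, and $H=G_1-G_2$.\\
$\beta(D)$ & Total $q$-persistence $\|D\|_q^q$.\\
$g_i$ & Independent standard Gaussian variables.\\
\bottomrule
\end{tabular}
\end{center}

In Appendices~\ref{app:toll}--\ref{app:sum}, $C$ denotes an absolute constant. Afterwards it may depend on $q,\delta,R,\epsilon$. A dyadic number is an integer power of two. Every $E\in\mathcal E$ is a $W$-limit of finite diagrams with rational coordinates whose $q$-norms converge to $\|E\|_q$. Suprema over $\mathcal E$ therefore reduce to a countable set and are measurable.

\section{Deferred statements and proofs}

\subsection{Uniqueness}\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For laws with finite first moments, write $P\sim Q$ if $\int G(D,E)\,d(P-Q)=0$ for all finite $E$. By \eqref{eq:polar},
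\[
 2\int G(D,E)\,dP=F_P(\varnothing)+\|E\|^2-F_P(E).
\]
It thus suffices to show that $P\sim Q$ implies $P=Q$. Write $x_1=(m_1,h_1)$, with $h_1(\varnothing)=0$. An event involving $x_j$ includes the requirement that $x_j$ exists.

\emph{Step 1: restriction to a threshold event.}
Suppose $P\sim Q$. Lemma~\ref{lem:peel}, the bound \eqref{eq:basic}, and dominated convergence show that $\sim$ is preserved by pushing both laws forward under $S_z$. Letting $c\downarrow0$ shows the same for $S$. Therefore $P-Q$ integrates to zero the function
\[
 G(S^jD,E)-G(S^jS_zD,E)=\mathbf 1\{x_1\succ z\}\{G(S^jD,E)-G(S^{j+1}D,E)\}
\]
for each $j\ge0$. Sum over $j\ge i$ and use $G(S^jD,E)\le\|S^jD\|\,\|E\|\to0$. This gives
\begin{equation}\label{eq:restrict}
 \int\mathbf 1\{x_1\succ z\}\,G(S^iD,E)\,d(P-Q)=0,\qquad i=0,1.
\end{equation}
Also $G(D,\{(0,L)\})/L\uparrow h_1$ as $L\to\infty$, so the case $i=0$ gives
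\begin{equation}\label{eq:restrict-h}
 \int\mathbf 1\{x_1\succ z\}\,h_1\,d(P-Q)=0.
\end{equation}

\emph{Step 2: conditioning on the top height.}
As $p\to\infty$, the indicator in these identities tends to $\mathbf 1\{h_1>c\}$. By \eqref{eq:restrict-h}, the laws of $h_1$ under $P$ and $Q$ agree on $(0,\infty)$, and hence everywhere. Let $P_\eta,Q_\eta$ be regular conditional laws given $h_1=\eta$. They have finite first moments for almost every $\eta$. By \eqref{eq:restrict} with $i=0$, for each finite $E$,
\[
 \int G(D,E)\,d(P_\eta-Q_\eta)=0\qquad\text{for almost every }\eta>0.
\]
One null set serves all $E$ with rational coordinates, and the integral is continuous in the coordinates of $E$. Hence $P_\eta\sim Q_\eta$ for almost every $\eta>0$.

\emph{Step 3: the top position.}
Apply Step 1 to $P_\eta,Q_\eta$ with $z=(p,\eta)$. Under these laws the event $x_1\succ z$ is the event $m_1>p$. By \eqref{eq:restrict-h}, $m_1$ has the same law under both. By \eqref{eq:restrict}, they give the same integral to $\mathbf 1\{m_1>p\}G(SD,E)$. Integrate over $\eta>c$. Since quadrants determine finite measures, for every Borel set $B$ of bars,
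\[
 P(x_1\in B)=Q(x_1\in B),\qquad \int\mathbf 1\{x_1\in B\}\,G(SD,E)\,d(P-Q)=0.
\]

\emph{Step 4: induction.}
If $P(x_1\in B)>0$, Step 3 says that the two laws of $SD$ given $x_1\in B$ are again related by $\sim$. Induction on $j$, over all pairs related by $\sim$, gives
\[
 P(x_1\in B_1,\ldots,x_j\in B_j)=Q(x_1\in B_1,\ldots,x_j\in B_j).
\]
These events are Borel, because the number of bars in a Borel set is a Borel function of the diagram. They form a $\pi$-system. They generate the Borel $\sigma$-field, because $D$ is the $W$-limit of the diagrams formed by its first $j$ bars. Hence $P=Q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Let a finite signed measure $\nu$ on $\mathcal K$ annihilate the span. If $y$ has height one and lies far enough from $T$, then $G(\cdot,\{y\})=0$ on $\mathcal K$. Hence $W^2(\cdot,\{y\})-W^2(\cdot,\varnothing)=1$, and $\nu(\mathcal K)=0$. If $\nu\ne0$, it is then a multiple of $P-Q$ for two distinct laws with the same Fr\'echet function on finite diagrams, contrary to Theorem~\ref{thm:unique}. The Hahn--Banach theorem gives density, and the statement on weak convergence follows.
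\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Use birth--death coordinates, and let $x=(0,1)$ and $x'=(4,5)$. The $\ell^\infty$ distance between two bars is the distance between their midpoints plus the absolute difference of their half-lengths. Matching them is cheaper than sending both to the diagonal only if this distance is below the sum of the half-lengths. Their midpoints must then be closer than the length of the shorter bar. No bar of $E$ can therefore be usefully matched to both $x$ and $x'$, and
\[
 W_{p,\infty}^p(\{x,x'\},E)+W_{p,\infty}^p(\varnothing,E)
 =W_{p,\infty}^p(\{x\},E)+W_{p,\infty}^p(\{x'\},E).
\]
Take the uniform law on the two diagrams on each side. \citet{bagchi} use a pair of laws of this form to show that mean counting measures do not determine laws.
\end{proof}

\subsection{Matching with a toll}\label{app:toll}

For $t>0$, define $G_t$ as in \eqref{eq:gain} with $k-t$ in place of $k$, and put $H=G_1-G_2$. All diagrams are finite until Appendix~\ref{app:entropy}. Call $(x,y)\in D\times E$ an \emph{edge} if $k(x,y)>1$. The value $H(D,E)$ is additive over the connected components of this bipartite graph. By \eqref{eq:gain}, the taller endpoint $z$ of an edge satisfies
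\begin{equation}\label{eq:edge}
 h(z)>1,\qquad |m(x)-m(y)|\le\sqrt2\,h(z).
\end{equation}

\begin{lemma}[Bounded influence]\label{lem:delete}
Deleting one bar from $D$ or from $E$ lowers $H(D,E)$ by an amount in $[0,1]$.
\end{lemma}

\begin{proof}
The function $t\mapsto G_t$ is a maximum of finitely many affine functions. For all but finitely many $t$, every optimal matching has size $N_t=-\partial_tG_t$. Thus $H=\int_1^2N_t\,dt$.

We use the usual alternating-path argument. Fix $t$, and choose optimal matchings before and after deleting a bar $z$ so that their symmetric difference is smallest. A component of the difference that avoids $z$ can be exchanged in either matching. Its two halves then have equal weight, and exchanging it in one matching makes the difference smaller. So the difference is empty, or it is one alternating path that starts at $z$ with a pair of the first matching. Hence $N_t$ drops by zero or one.
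\end{proof}

\subsection{Compression within a window}

The next lemma is the main estimate. As in the entropy bound of \citet{bronshtein}, convexity makes the approximation error second order. The difficulty here is that a short bar of $E$ may be matched to a very tall bar of $D$.

\begin{lemma}[Window entropy]\label{lem:window}
Let $M\ge1$ and $B>0$, and let $\kappa\le1/(8M)$ be dyadic. Put $\ell=\log_2\{(2+B)/\kappa\}$. Let $\mathcal B$ consist of the finite diagrams with positions in $[0,2M)$ and $\beta\le B$. In the supremum norm over $\mathcal B$, the class $\{H(\cdot,E):E\in\mathcal B\}$ has a cover of radius $C\kappa\ell^2B$ and log-cardinality at most $C\ell^5(M+\kappa^{-2/3})/\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.}
Put $\Lambda=\kappa^{-2/3}$. Delete from $D$ and $E$ all bars taller than $\Lambda$. There are at most $2B\Lambda^{-q}\le2B\kappa$ of them, so by Lemma~\ref{lem:delete} this changes $H$ by at most $2B\kappa$. Bars of $E$ of height at most $1/\Lambda$ now lie on no edge, and we delete them too. At most $B\Lambda^q\le B\kappa^{-2}$ bars of $E$ remain.

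Tile the half-plane by the squares $\sU=[js,(j+1)s)\times[s,2s)$, with $s$ dyadic and $j\in\mathbb Z$, and keep the tiles that meet $E$. Write $|\sQ|$ for the side of a square $\sQ$, and $n(\cdot)$ for the number of bars of $E$ in a set. The retained tiles satisfy $\kappa\le1/(2\Lambda)<|\sU|\le\Lambda$, so
\begin{equation}\label{eq:sides}
 \sum_{\sU}|\sU|\le C(M\ell+\Lambda).
\end{equation}
There are at most $2\ell$ dyadic numbers in $[\kappa,\Lambda]$.

\emph{Step 2: a partition that depends only on $E$.}
Fix a tile $\sU$. For a dyadic subsquare $\sP$, let $\sP^+$ be the part of $\sU$ covered by the upward translates of $\sP$ by $11|\sP|,12|\sP|,\ldots,21|\sP|$. Starting from $\sU$, split squares into four. Stop at $\sQ$ if $|\sQ|=\kappa$, or if both of the following hold:
\begin{align}
 n(\sQ)&\le\kappa\,n(\sU)/|\sU|,\label{eq:stopA}\\
 n(\sQ)&\le\kappa\,n(\sP^+)/|\sP|\quad\text{for some dyadic square }\sP\text{ with }\sQ\subseteq\sP\subseteq\sU.\label{eq:stopB}
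\end{align}

We count the squares of a given side $r>\kappa$ that are split. At most $|\sU|/\kappa$ violate \eqref{eq:stopA}. Those that violate \eqref{eq:stopB} are nonempty, so they fall into $O(\ell)$ families according to the dyadic $\nu$ with $\nu\le n(\sQ)<2\nu$. Fix one family. If $\sP$ contains a member, then $n(\sP^+)<2\nu|\sP|/\kappa$. Hence $\sP^+$ contains fewer than $2|\sP|/\kappa$ members.

For a member $\sQ$ and dyadic $r'\in[r,|\sU|]$, consider the column of squares of side $r'$ that contains $\sQ$. Let $\sP_{r'}$ be the lowest square in this column that contains a member. Let $d_{r'}$ be the number of rows by which the square containing $\sQ$ lies above $\sP_{r'}$. Then
\[
 d_{|\sU|}=0,\qquad d_{r'}\le2d_{2r'}+1.
\]
At most $11|\sU|/r$ members have $d_r\le10$. For any other member, the largest $r'$ with $d_{r'}\ge11$ has $d_{r'}\le21$, so $\sQ\subseteq\sP_{r'}^+$. For each $r'$ there are $|\sU|/r'$ columns, and each accounts for fewer than $2r'/\kappa$ such members. The family therefore has at most $C\ell|\sU|/\kappa$ members.

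Sum over families, sides, and tiles. By \eqref{eq:sides}, the number of final squares is at most
\begin{equation}\label{eq:groups}
 C\ell^4(M+\Lambda)/\kappa.
\end{equation}

\emph{Step 3: merging.}
Form $\bar E$ by replacing the bars in each nonempty final square $\sQ$ by $n(\sQ)$ copies of a formal point. Its gain against $x$ is the average of $k(x,y)$ over $y\in E\cap\sQ$. Assigning these copies to the original bars by a uniformly random bijection shows that $G_t(D,\bar E)\le G_t(D,E)$. We claim that
\begin{equation}\label{eq:loss}
 G_t(D,E)-G_t(D,\bar E)\le C\kappa\ell^2B,\qquad t=1,2.
\end{equation}

Take an optimal matching for $G_t(D,E)$ whose pairs all have $k>t$. Linear programming duality \citep{shapley-shubik} gives prices $\varphi\ge0$ on $D$ and $\psi\ge0$ on $E$ with $\varphi(x)+\psi(y)\ge k(x,y)-t$. Equality holds on matched pairs, and unmatched bars have price zero. For $b>0$ define
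\[
 u_b(z)=\tfrac12m(z)^2+\max\Bigl\{0,\ \max_{x\in D,\ h(x)\le b}\{k(x,z)-t-\varphi(x)\}\Bigr\},\qquad z\in\mathbb R^2.
\]
Since $k(x,z)+m(z)^2/2=x\cdot z-m(x)^2/2$, the function $u_b$ is convex. For $y\in E$, let $\xi(y)$ be its partner, or $(m(y),0)$ if $y$ is unmatched. The properties of the prices give
\begin{equation}\label{eq:subgrad}
 \xi(y)\in\partial u_b(y)\qquad\text{whenever }h(\xi(y))\le b.
\end{equation}

Use the same matching for $\bar E$. The loss in $\sQ$ is $n(\sQ)^{-1}\sum_{y,y'\in E\cap\sQ}d(y,y')$. Here $d(y,y')=k(\xi(y),y)-k(\xi(y),y')$ for matched $y$, and $d(y,y')=0$ otherwise. In both cases
\[
 d(y,y')\le\xi(y)\cdot(y-y')-\tfrac12\{m(y)^2-m(y')^2\},
\]
so $d(y,y')+d(y',y)\le\{\xi(y)-\xi(y')\}\cdot(y-y')$.

For matched $y\in\sU$, let $b(y)$ be the least dyadic number that is at least $\max\{|\sU|,h(\xi(y))\}$. Let $\omega_b(\sQ)$ be the supremum of $(\zeta-\zeta')\cdot(z-z')$ over $z,z'\in\sQ$, $\zeta\in\partial u_b(z)$, and $\zeta'\in\partial u_b(z')$. A pair of unmatched bars contributes no loss. Charge every other pair $\{y,y'\}$ to the bar whose image under $\xi$ is taller. By \eqref{eq:subgrad}, the left side of \eqref{eq:loss} is at most
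\begin{equation}\label{eq:charge}
 \sum_{\sQ\text{ final}}\ \sum_{y\in\sQ\text{ matched}}\omega_{b(y)}(\sQ).
\end{equation}
The number $b(y)$ is at most twice the height of the taller bar in its pair. That height exceeds one by \eqref{eq:edge}, so
\begin{equation}\label{eq:sumb}
 \sum_{y\text{ matched}}b(y)\le2\{\beta(D)+\beta(E)\}\le4B.
\end{equation}

\emph{Step 4: a consequence of convexity.}
For a dyadic square $\sP\subseteq\sU$, a number $b\ge|\sU|$, and dyadic $r\le|\sP|$, we show that
\begin{equation}\label{eq:laplace}
 \sum_{\sQ\subseteq\sP,\ |\sQ|=r}\omega_b(\sQ)\le C\,b\,|\sP|.
\end{equation}
Let $z$ be the center of $\sQ$, and let $\mathbf e$ range over the two coordinate vectors. Put
\[
 L_\sQ=\sum_{\mathbf e}\{u_b(z+2r\mathbf e)+u_b(z-2r\mathbf e)-2u_b(z)\}.
\]
Subtract from $u_b$ a supporting affine function at $z$. The result lies in $[0,L_\sQ]$ on the convex hull of the four points $z\pm2r\mathbf e$. This hull contains $\sQ\pm r\mathbf e$, so the subgradients of the result on $\sQ$ have coordinates bounded by $L_\sQ/r$. Hence $\omega_b(\sQ)\le4L_\sQ$.

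On the concentric square $5\sP$, heights are at most $4b$. If $x$ attains the maximum defining $u_b$ at a point $z'$ there, then $k(x,z')>0$, so $|m(x)-m(z')|\le3b$. Each coordinate of $\partial u_b$ therefore varies by at most $11b$ over $5\sP$. Along a row or column of squares in direction $\mathbf e$, the second differences in that direction telescope to at most $2\cdot2r\cdot11b$. There are $2|\sP|/r$ rows and columns, which proves \eqref{eq:laplace}.

\emph{Step 5: summing the loss.}
Split \eqref{eq:charge} into three parts.

First take the squares of side $\kappa$. By \eqref{eq:laplace} with $\sP=\sQ$ and by \eqref{eq:sumb}, they contribute at most $C\kappa B$. All other final squares satisfy \eqref{eq:stopA} and \eqref{eq:stopB}.

Second take their bars with $b(y)=|\sU|$. For such a bar, $1<h(y)h(\xi(y))<2|\sU|^2$, so the dyadic number $|\sU|$ is at least one. By \eqref{eq:stopA} and by \eqref{eq:laplace} with $\sP=\sU$, summed over sides, these bars contribute at most
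\[
 C\kappa\ell\sum_{|\sU|\ge1}|\sU|\,n(\sU)\le C\kappa\ell B.
\]

Third take the bars with $b(y)=b>|\sU|$. For each $\sQ$ fix a square $\sP$ as in \eqref{eq:stopB}. Put $h=h(\xi(y))$, so that $h>b/2\ge|\sU|$. We show that every $\tilde y\in E\cap\sP^+$ has a partner of height at least $h/2$. Suppose instead that $h(\xi(\tilde y))<h/2$. Heights in $\sU$ are below $2h$, so each of $y,\tilde y$ is within horizontal distance $2h$ of its image under $\xi$. The two images are then within horizontal distance $5h$. The bar $\tilde y$ lies more than $10|\sP|$ above $y$, and within $|\sP|$ of it horizontally. Thus
\[
 \{\xi(\tilde y)-\xi(y)\}\cdot(\tilde y-y)<5h|\sP|-\tfrac h2\cdot10|\sP|=0.
\]
This contradicts \eqref{eq:subgrad} and monotonicity of $\partial u_b$.

For fixed $\sP$ and $b$, \eqref{eq:stopB} and \eqref{eq:laplace} bound the contribution by $C\kappa\ell\,b\,n(\sP^+)$. It is zero unless every bar in $\sP^+$ has a partner taller than $b/4$. Each bar lies in at most $22\ell$ sets $\sP^+$. By \eqref{eq:sumb}, the third part is at most
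\[
 C\kappa\ell^2\sum_{\tilde y\text{ matched}}\ \sum_{\text{dyadic }b<4h(\xi(\tilde y))}b\ \le\ C\kappa\ell^2B.
\]
This proves \eqref{eq:loss}.

\emph{Step 6: counting.}
A formal point is specified by the averages of $h$, $m$, and $m^2$ over its square, all in $[0,\kappa^{-2}]$. Round these to multiples of $\kappa^4$. Each gain against the truncated $D$ changes by at most $3\kappa^3$, so $G_t$ changes by at most $3\kappa B$. A rounded point and its multiplicity take $O(\ell)$ bits. Together with \eqref{eq:groups}, this gives the cover.
\end{proof}

\subsection{Summing over windows}\label{app:sum}

We localize by averaging over shifted partitions, a device from approximation algorithms \citep{hochbaum-maass}.

\begin{proposition}[One layer]\label{prop:layer}
If $K\ge1$ and $\beta(D_i)\le K$ for $i\le n$, then
\[
 \EE\sup_{\beta(E)\le K}\Bigl|\sum_{i=1}^ng_iH(D_i,E)\Bigr|\le CK\sqrt n\,\lambda^7,\qquad\lambda=\log_2(2K).
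\]
\end{proposition}

\begin{proof}
\emph{Step 1: an exact decomposition.}
Let $H_I$ be $H$ evaluated on the bars of $D$ and $E$ with positions in $I$. For dyadic $M\ge1$ and $c\in\mathbb Z$, put
\[
 V_M=\frac1M\sum_{c\in\mathbb Z}H_{[c,c+M)},\qquad
 \Delta_{c,M}=H_{[c-M,c+M)}-H_{[c-M,c)}-H_{[c,c+M)}.
\]
Then $V_{2M}-V_M=(2M)^{-1}\sum_c\Delta_{c,M}$.

By \eqref{eq:edge}, the positions in a connected component span a length of at most $2\sqrt2\cdot2K<6K$. If $M\ge6K$, each of the $M$ integer shifts of the partition into intervals of length $M$ cuts the component at most once. The contribution of the component to $M(H-V_M)$ is then the sum, over integers $c$, of the change caused by a single cut at $c$. This does not depend on $M$. With $M_0$ the least dyadic number that is at least $6K$, we obtain $H=2V_{2M_0}-V_{M_0}$, that is,
\begin{equation}\label{eq:decomp}
 H=\sum_cH_{[c,c+1)}+\sum_{M<M_0}\frac1{2M}\sum_c\Delta_{c,M}+\frac1{M_0}\sum_c\Delta_{c,M_0}.
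\end{equation}

\emph{Step 2: one term.}
Define the local weight
\[
 v_{c,M}(D)=\sum_{x\in D:\ m(x)\in[c-M,c+M)}h(x)^q\bigl\{1+M(1+|m(x)-c|)^{-3/2}\bigr\}.
\]
It satisfies
\begin{equation}\label{eq:weights}
 \frac1M\sum_cv_{c,M}(D)\le C\beta(D).
\end{equation}
Fix $c,M$ and drop the subscripts. By \eqref{eq:edge}, deleting the bars in the window with $h>1$ and $|m-c|\le\sqrt2h$ removes every edge that crosses $c$. Each such bar satisfies $1\le9h^q(1+|m-c|)^{-3/2}$. Lemma~\ref{lem:delete} gives
\begin{equation}\label{eq:amplitude}
 |\Delta(D,E)|\le9\{v(D)+v(E)\}/M.
\end{equation}
The same deletion removes every edge within $[c,c+1)$. So $H_{[c,c+1)}$ satisfies \eqref{eq:amplitude} with $M=1$, and everything below applies to it as well.

Let $a,b\le4MK$, and let $J$ be a set of indices with $v(D_i)\le a$. We claim that
\begin{equation}\label{eq:local}
 \EE\sup_{v(E)\le b}\Bigl|\sum_{i\in J}g_i\Delta(D_i,E)\Bigr|^2\le C\lambda^9|J|\,ab.
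\end{equation}
Rebalancing leaves $\Delta$ unchanged, and $v$ is homogeneous in the heights. We may therefore replace both $a$ and $b$ by $B=\sqrt{ab}$. Apply Lemma~\ref{lem:window} to the three terms of $\Delta$ with $\kappa_j=2^{-j}/(8M)$, $j\ge0$. The corresponding logarithms satisfy $\ell_j\le C(\lambda+j)$. By \eqref{eq:amplitude}, the zero function is a cover of radius $C\kappa_0B$. Gaussian chaining along these covers bounds the square root of the left side of \eqref{eq:local} by
\[
 C\sqrt{|J|}\sum_{j\ge0}\kappa_j\ell_j^2B\Bigl\{\frac{\ell_j^5(M+\kappa_j^{-2/3})}{\kappa_j}\Bigr\}^{1/2}
 \le C\sqrt{|J|}\,B\sum_{j\ge0}\ell_j^{9/2}\bigl(\sqrt{M\kappa_j}+\kappa_j^{1/6}\bigr).
\]
The last sum is at most $C\lambda^{9/2}$, which proves \eqref{eq:local}.

\emph{Step 3: summation.}
When $\beta(D),\beta(E)\le K$, both local weights are at most $2MK$. Also $\Delta(D,E)=0$ unless the window contains an edge, and then both weights exceed $1/K$. The relevant values of $v(D_i)$ and $v(E)$ thus fall into $O(\lambda)$ dyadic ranges. Put
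\[
 Z_c=\sup\Bigl\{v(E)^{-1/2}\Bigl|\sum_ig_i\Delta(D_i,E)\Bigr|:\ \beta(E)\le K,\ v(E)>0\Bigr\}.
\]
Apply \eqref{eq:local} to each pair of ranges. Use Cauchy--Schwarz over the ranges of $v(D_i)$, and bound the maximum over the ranges of $v(E)$ by a sum. This gives $\EE Z_c^2\le C\lambda^{11}\sum_iv_{c,M}(D_i)$. By Cauchy--Schwarz over $c$ and two uses of \eqref{eq:weights},
\[
 \EE\sup_{\beta(E)\le K}\frac1M\sum_c\Bigl|\sum_ig_i\Delta_{c,M}(D_i,E)\Bigr|
 \le(CK)^{1/2}\Bigl(\frac1M\sum_c\EE Z_c^2\Bigr)^{1/2}\le CK\sqrt n\,\lambda^{11/2}.
\]
There are $O(\lambda)$ values of $M$ in \eqref{eq:decomp}, and the proposition follows.
\end{proof}

\subsection{Uniform entropy}\label{app:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
First restrict both $D$ and $E$ to $\|\cdot\|_q\le1$. Then $G_t(D,E)$ involves only the bars taller than $t$, of which each diagram has at most $t^{-2}$. Also $G_t\uparrow G$ as $t\downarrow0$. Write $G=G_{2^{-j}}+(G-G_{2^{-j}})$.

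\emph{The second summand.}
By dilation, $(G_t-G_{2t})(D,E)=tH(D/\sqrt t,E/\sqrt t)$. Apply Proposition~\ref{prop:layer} with $t=2^{-l}$ and $K=t^{-q/2}$, and sum over $l>j$. With $\theta=(2-q)/4$,
\[
 \EE\sup_E\Bigl|\frac1{\sqrt n}\sum_ig_i(G-G_{2^{-j}})(D_i,E)\Bigr|
 \le C\sum_{l>j}2^{-2\theta l}l^7\le C2^{-\theta j}.
\]
Sudakov's inequality \citep[Proposition~A.2.5]{vw} bounds the log-packing number of this class at radius $\varepsilon$ by $C2^{-2\theta j}\varepsilon^{-2}$, in $L^2$ of any empirical measure. The law of large numbers, applied to finite separated sets, extends the bound to every law $Q$.

\emph{The first summand.}
Put $N=4^j$, and pad the relevant bars of $E$ with points of height zero until there are $N$. For fixed $D$, the value $G_{2^{-j}}(D,E)$ is a maximum of at most $(N+1)^N$ affine functions of the vector $(h(y),m(y),m(y)^2)_y\in\mathbb R^{3N}$. If the subgraphs shatter $V$ points, counting sign patterns of affine functions gives
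\[
 2^V\le\{V(N+1)^N+1\}^{3N+1}.
\]
Thus $V\le CN^3$. The class takes values in $[0,1]$, so its $L^2(Q)$ entropy is at most $CN^3\log(2/\varepsilon)$ for $\varepsilon<1$ \citep[Theorem~2.6.7]{vw}.

Choose $2^j\asymp\varepsilon^{-1/4}$. The two entropies are at most $C\varepsilon^{-2+\theta/2}=C\varepsilon^{-\gamma}$ and $C\varepsilon^{-3/2}\log(2/\varepsilon)\le C\varepsilon^{-\gamma}$. By dilation and rebalancing, for every law $Q$ on $\{\|D\|_q\le a\}$ and every $\varepsilon>0$,
\begin{equation}\label{eq:ball}
 \log N\bigl(\varepsilon ab,\{G(\cdot,E):\|E\|_q\le b\},L^2(Q)\bigr)\le C\varepsilon^{-\gamma}.
\end{equation}

\emph{Removing the norm bounds.}
Let $\mathcal E_j=\{2^j\le1+\|\cdot\|_q<2^{j+1}\}$, $j\ge0$. Fix $j$. For each $i$ with $Q(\mathcal E_i)>0$, apply \eqref{eq:ball} under $Q(\cdot\mid\mathcal E_i)$. On $\mathcal E_i$, the functions $G(\cdot,E)/\{2^{j(1+\delta)}w(\cdot)\}$ with $E\in\mathcal E_j$ have entropy at most $C(2^{(i+j)\delta}\varepsilon)^{-\gamma}$ at radius $\varepsilon$. Combining these covers over $i$ gives entropy $C\varepsilon^{-\gamma}$ under $Q$. The remaining scalar $2^{j(1+\delta)}/w(E)\in(0,1]$ can be rounded to $O(1/\varepsilon)$ values. For $j>C\log(2/\varepsilon)$, the functions are uniformly within $\varepsilon$ of zero, by \eqref{eq:basic}. A union over the other $j$ proves \eqref{eq:entropy}.

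Finally, apply \eqref{eq:entropy} to the law proportional to $w^2\,dQ$. This gives the same uniform entropy bound for $\{G(\cdot,E)/w(E)\}$ relative to its envelope $w$. Since $\gamma<2$ and $\int w^2\,dP<\infty$, the class is $P$-Donsker \citep[Theorem~2.5.2]{vw}.
\end{proof}

\subsection{The band and its inversion}\label{app:band}

Once the entropy of the scores is controlled, the argument follows the foldwise proof in \citet{sd-uq}.

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Put
\[
 f_E(D)=\frac{W^2(D,E)-\|E\|^2}{w(E)}=\frac{\|D\|^2-2G(D,E)}{w(E)}.
\]
On $\mathcal K$ this class is uniformly bounded, and by Theorem~\ref{thm:entropy} it has uniform entropy at most $C\varepsilon^{-\gamma}$. For $a=0,1$, the normalized score $(\rho_a-\|E\|^2)/w(E)$ equals $\int f_E\,d\sigma_O$, where
\[
 \sigma_O=\Pi_a(\cdot\mid X)+\frac{\mathbf 1\{A=a\}}{e_a(X)}\{\delta_D-\Pi_a(\cdot\mid X)\}
\]
and $\delta_D$ is the point mass at $D$. The total variation of $\sigma_O$ is at most $1+2/\epsilon$. By Cauchy--Schwarz, the $L^2$ distance between two normalized scores, under any law of $O$, is at most a constant times the $L^2$ distance between $f_E$ and $f_{E'}$ under the normalized mean of $|\sigma_O|$. The scores therefore inherit the entropy bound. By (S2) so do the fitted scores, with deterministic constants.

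Condition on the training data of a fold, and let $\chi_E=(\widehat\rho_a-\rho_a)/w(E)$. We have
\[
 \widehat\rho_a-\rho_a=(\widehat\mu_a-\mu_a)\Bigl(1-\frac{\mathbf 1\{A=a\}}{\widehat e_a}\Bigr)
 +\mathbf 1\{A=a\}\Bigl(\frac1{\widehat e_a}-\frac1{e_a}\Bigr)\{W^2(D,E)-\mu_a\}.
\]
Hence $\sup_E\|\chi_E\|_2\le C(r_e+r_\mu)=o_p(1)$, and $\sup_E|\EE\chi_E|\le r_er_\mu/\epsilon=o_p(n^{-1/2})$. For bounded classes with a common finite uniform entropy integral, the expected supremum of the empirical process tends to zero as the $L^2$ radius tends to zero and $n\to\infty$ \citep{vw-local}. Thus $\sqrt n(\widehat F_a-F_a)/w$ differs from the empirical process of the true normalized scores by $o_p(1)$, uniformly in $E$. That process converges, jointly over $a\in\{0,1,2\}$, to a tight centered Gaussian process $\mathbb G$.

The multiplier process of the true centered scores converges conditionally to $\mathbb G$ \citep[Theorem~2.9.6]{vw}. The uniform law of large numbers for $\chi_E^2$ shows that the empirical $L^2$ radius of $\{\chi_E\}$ on each fold is $o_p(1)$. By Dudley's inequality, fitting the scores changes the multiplier process by $o_p(1)$. Centering at $\widehat F_a$ changes it by at most $|n^{-1/2}\sum_ig_i|\sup_E|\widehat F_a-F_a|/w=o_p(1)$.

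Since $\EE(\rho_a\mid X,D^0,D^1)=W^2(D^a,E)$, condition (S1) makes $\mathbb G$ nonzero. Its supremum norm then has a continuous distribution function that is strictly increasing on $(0,\infty)$ \citep[Theorem~11.1]{davydov}. So $\widehat c$ converges in probability to the $(1-\alpha)$ quantile of that norm, and \eqref{eq:band} follows. With the true propensity and fixed kernels, the scores are i.i.d.\ with mean $F_a$, and the same proof applies with $\chi_E=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:invert}]
The level in (i) and all of (ii) follow from \eqref{eq:band} and the definitions. If $P_0\ne P_1$, Theorem~\ref{thm:unique} gives a finite $E$ with $\Psi(E)\ne0$. The band at this $E$ shrinks to $\Psi(E)$, which proves the power statement.

The function $P\mapsto\sup_E|F_P(E)-F_a(E)|/w(E)$ is lower semicontinuous on the compact space of laws on $\mathcal K$. By Theorem~\ref{thm:unique} it vanishes only at $P_a$. It is therefore bounded away from zero outside any $\mathcal W$-neighborhood of $P_a$. On $\widehat{\mathcal P}_a$ it is uniformly $O_p(n^{-1/2})$, which gives the first half of (iii). The second half follows in the same way from the continuous function $F_a-\min_{\mathcal K}F_a$, which is uniformly $O_p(n^{-1/2})$ on $\widehat{\mathcal M}_a$.
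\end{proof}

\section{Scope of the guarantees}

\begin{center}
\begin{tabular}{p{0.24\textwidth}p{0.68\textwidth}}
\toprule
Result & Scope\\
\midrule
Uniqueness & All laws on bounded diagrams with a finite second moment; Euclidean matching cost; references of unrestricted size. Theorem~\ref{thm:unique}.\\[2pt]
Donsker property & A moment of $\|D\|_q$ of order above two, for some $q<2$; no cardinality bound and no common filtration range. Theorem~\ref{thm:entropy}.\\[2pt]
Confidence band & Asymptotic, for a fixed data-generating law under (S1)--(S3); simultaneous over all references. Theorem~\ref{thm:band}.\\[2pt]
Inversion & Confidence sets for the two marginal laws and their Fr\'echet means in $\mathcal K$, shrinking without a stated rate. The joint law of $(D^0,D^1)$ remains unidentified. Corollary~\ref{cor:invert}.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
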